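# A Fully Parallel Quaternion HOSVD with Non-Orthonormal Factors, and a Lower Bound on Their Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated higher-order singular value decomposition (HOSVD) of a real tensor computes its factors independently, and its squared error is at most the tail energy of the unfoldings. Ya and Yang observed that this fails for the direct quaternion analogue, and proposed a two-sided decomposition that runs on two processors. This work studies what is needed to recover a bound by the tail energy of the original unfoldings in their format, for tensors of order $N\ge3$. It is proved that (i) some tensors with zero tail energy cannot be represented by factors of condition number below $2$, orthonormal factors included, even if the ranks are enlarged by any factor less than $4/3$; (ii) non-orthonormal factors of condition number at most $\sqrt6$, each determined by its own unfolding, give a squared error of at most $3\cdot6^{N-2}$ times the tail energy at the prescribed ranks; and (iii) condition number $2$ suffices if each rank may grow by an absolute additive constant. The main tool is that every quaternion subspace is close to a real subspace of the same dimension: all principal angles are at most $\arccos(1/\sqrt6)$.

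## 1 Introduction

The HOSVD [3] compresses a real or complex tensor by computing one matrix SVD for each mode. These SVDs are independent of one another, and the discarded singular values bound the error. The sequential HOSVD [11] gives up this independence in exchange for smaller intermediate tensors.

Quaternion tensors store a color or a three-dimensional vector in each entry. The ranks of their unfoldings serve as a Tucker rank in tensor completion [8]. It is harder to turn these ranks into a decomposition, because products along different modes need not commute. Flamant et al. [4] avoid the difficulty by keeping all factors real except the first and the last. When all factors are quaternionic, even the CP rank depends on the order of multiplication [9].

Miao et al. [7] introduced a sequential quaternion HOSVD with left products (L-QHOSVD). Ya and Yang [12] then showed by an example that the direct parallel extension of the HOSVD violates the classical error bound. Their two-sided method (TS-QHOSVD) runs one sequential chain of left products and one of right products on two processors. Its error bound involves the singular values of the intermediate tensors in these chains. This leaves open whether all the factors can be computed at once, and whether any choice of factors is controlled by the unfoldings of the original tensor.

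This work answers both questions in the two-sided format, with at least two left modes and at least one right mode. The answers depend on the condition number allowed for the factors.

- **Lower bound (Theorem 1).** There is a tensor with zero tail energy at rank $3p$ in two modes of size $4p$ for which every exact representation either leaves one of these modes uncompressed or has a factor of condition number at least $2$. Hence no method with orthonormal factors, parallel or sequential, satisfies the classical bound with any constant.
- **A method for $N$ processors (Theorems 2 and 3).** With condition number $\sqrt6$, the factors can be computed independently at the prescribed ranks. The classical bound then holds with a constant depending only on $N$. For third-order tensors the constant is $12$.
- **The threshold (Corollary 1).** If a bounded number of extra columns per factor is permitted, such a bound is attainable exactly when the allowed condition number is at least $2$.

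The method uses oblique projections along each mode, as do the interpolatory and Nyström Tucker decompositions of real tensors [10, 2]. The projections are chosen by the maximal-volume principle [5], which was recently studied for quaternion submatrices in [6]. Selecting $r$ out of $n$ rows bounds the interpolation coefficients entrywise. This gives only $\sqrt{1+r(n-r)}$ for the norm of the projection, and the all-ones vector already forces norm $\sqrt n$. The new step is to maximize the volume over all *real subspaces*. Real matrices commute with every product along another mode, and the second-order optimality condition yields an absolute bound.

Sections 2 and 3 fix the notation and the problem. Section 4 proves the lower bound. Section 5 presents the parallel method and its error analysis, and Section 6 lists what remains open.

## 2 Preliminaries

**Notations.** Write $e_0=1$, $e_1=\mathbf i$, $e_2=\mathbf j$, $e_3=\mathbf k$. The indices $\lambda,\mu,\nu$ run over $\{0,1,2,3\}$, and $\alpha$ runs over $\{1,2,3\}$. The *components* of a quaternion matrix $A=\sum_\mu A_\mu e_\mu$ are the real matrices $A_\mu$. Subspaces of $\mathbb H^n$ are closed under right multiplication by scalars. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. We put $\operatorname{cond}(F)=\sigma_{\max}(F)/\sigma_{\min}(F)$ if $F$ has full column rank, and $\operatorname{cond}(F)=\infty$ otherwise.

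We identify $\mathbb H$ with $\mathbb R^4$, with inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. For every $q\in\mathbb H$,
$$\sum_\mu\bar e_\mu q e_\mu=4\operatorname{Re}q. \tag{2.1}$$

We use the quaternion SVD and the complex adjoint $\chi$; see [13]. The map $\chi$ is multiplicative, repeats each singular value twice, and satisfies $\operatorname{tr}\chi(M)=2\operatorname{Re}\operatorname{tr}M$. For a square matrix $M$, let $\Delta(M)=|\det\chi(M)|^{1/2}$, the product of its singular values. Then $\Delta$ is multiplicative, and
$$\log\Delta(I+M)=\operatorname{Re}\operatorname{tr}M-\tfrac12\operatorname{Re}\operatorname{tr}M^2+O(\|M\|^3)\qquad(M\to0). \tag{2.2}$$

## 3 Two-Sided Products and the Tail Energy

Let $\mathcal T\in\mathbb H^{I_1\times\cdots\times I_N}$. Following [12], the left unfolding $T^L_{[k]}$ has the mode-$k$ fibers as its columns, and the right unfolding $T^R_{[k]}$ is its transpose. The left product $B\times_k^L\mathcal T$ has left unfolding $BT^L_{[k]}$. The right product $\mathcal T\times_k^RV$ has right unfolding $T^R_{[k]}V$.

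Throughout, $N\ge3$ and $2\le m<N$. Modes $1,\dots,m$ are *left modes* and the others are *right modes*. TS-QHOSVD uses $m=\lceil N/2\rceil$. To treat the two sides together, put
$$B\bullet_k\mathcal T=\begin{cases}B\times_k^L\mathcal T,&k\le m,\\ \mathcal T\times_k^RB^H,&k>m,\end{cases}\qquad T_{(k)}=\begin{cases}T^L_{[k]},&k\le m,\\ (T^R_{[k]})^H,&k>m.\end{cases}$$

**Proposition 1.** *One has $(B\bullet_k\mathcal T)_{(k)}=BT_{(k)}$. For $k\ne l$, the operations $B\bullet_k$ and $C\bullet_l$ commute if one of $B,C$ is real, or if $k$ and $l$ are on opposite sides.*

This follows entrywise, since real numbers are central and quaternion multiplication is associative.

The two-sided format of [12] is
$$\hat{\mathcal T}=F_m\bullet_m\cdots F_1\bullet_1\,F_{m+1}\bullet_{m+1}\cdots F_N\bullet_N\,\mathcal S, \tag{3.1}$$
where $F_k\in\mathbb H^{I_k\times s_k}$, $\mathcal S\in\mathbb H^{s_1\times\cdots\times s_N}$, and the rightmost operation acts first. In [12] the factors have orthonormal columns. We do not impose this.

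Given ranks $1\le r_k\le I_k$, let $U_k$ consist of $r_k$ leading left singular vectors of $T_{(k)}$, and set
$$\varepsilon_k^2=\|(I-U_kU_k^H)T_{(k)}\|_F^2=\sum_{i>r_k}\sigma_i^2(T_{(k)}).$$
The *tail energy* is $\sum_k\varepsilon_k^2$. We ask for a tensor of the form (3.1) with
$$\|\mathcal T-\hat{\mathcal T}\|_F^2\le C\sum_{k=1}^N\varepsilon_k^2. \tag{3.2}$$
For real and complex tensors, the HOSVD achieves this with $s_k=r_k$ and $C=1$ [3].

## 4 A Lower Bound on the Condition Number

Fix $p\ge1$ and let
$$D=[\,I_p\ \ \mathbf iI_p\ \ \mathbf jI_p\ \ \mathbf kI_p\,]\in\mathbb H^{p\times4p},\qquad \mathscr Z=\{Z\in\mathbb H^{4p\times4p}:DZ=0,\ DZ^T=0\}.$$
The set $\mathscr Z$ is a right vector space. Let $\mathcal T_p$ be the tensor obtained by stacking a basis of $\mathscr Z$ along mode $N$, with the row index in mode $m-1$ and the column index in mode $m$. Any remaining modes have size one.

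**Theorem 1 (Lower bound).** *The unfoldings of $\mathcal T_p$ in modes $m-1$ and $m$ have rank $3p$. If $\mathcal T_p$ has a representation (3.1) with $s_{m-1}<4p$ and $s_m<4p$, then $\operatorname{cond}(F_m)\ge2$.*

**Remark 1.** Take $r_{m-1}=r_m=3p$ and leave the other modes untruncated. The tail energy is then zero, so (3.2) demands an exact representation, whatever $C$ is. Factors of condition number below $2$ can supply one only if a rank grows from $3p$ to $4p$. In particular, truncated TS-QHOSVD has positive error on $\mathcal T_p$ at these ranks, for every choice of singular vectors.

*Proof of Theorem 1.* Let $\mathscr U=\ker D$, which has dimension $3p$. Index the coordinates of $\mathbb H^{4p}$ by pairs $(\mu,i)$ with $1\le i\le p$, and write $\delta_{\mu i}$ for the coordinate vectors.

*The unfoldings.* All fibers in modes $m-1$ and $m$ lie in $\mathscr U$. The vectors $f=\delta_{\alpha i}-\delta_{0i}e_\alpha$ form a basis of $\mathscr U$. The entries of each such $f$ commute with one another, so $ff^T$ is symmetric and belongs to $\mathscr Z$. It has $f$ as a column and $f^T$ as a row. Hence both unfoldings have range exactly $\mathscr U$. In particular $\mathscr U\subseteq\operatorname{range}F_m$.

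*The left inverse of $F_m$ acts on $\mathscr U$ as a real matrix, up to a scalar.* We may assume that $F_m$ has full column rank. Let $G$ be its pseudoinverse. By (3.1), $G\bullet_m\mathcal T_p=F_{m-1}\bullet_{m-1}\mathcal Y$ for some tensor $\mathcal Y$. Since $s_{m-1}<4p$, there is a nonzero row vector $x$ with $xF_{m-1}=0$. Thus every row $g$ of $G$ satisfies
$$\sum_{\mu,i,j}x_{\mu i}\,g_j\,Z((\mu,i),j)=0\qquad\text{for all }Z\in\mathscr Z.$$
A right-linear functional that vanishes on $\mathscr Z$ is a left linear combination of the equations defining $\mathscr Z$. So there are scalars $a_{ij}$ and row vectors $b_{\mu i}\in\mathbb H^{1\times p}$, depending on $g$, such that
$$x_{\mu i}\,g_j=a_{ij}e_\mu+(b_{\mu i}D)_j. \tag{4.1}$$

Fix $i$ for which some $x_{\mu i}$ is nonzero, and define $\theta(q)=\sum_\mu\bar e_\mu q\,x_{\mu i}$. By (2.1),
$$\sum_\lambda\bar e_\lambda e_\nu\,\theta(e_\lambda)=4x_{\nu i}.$$
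Hence $\theta$ is not identically zero, and we can fix $q$ with $|\theta(q)|=1$. This choice does not depend on $g$.

Multiply (4.1) on the left by $\bar e_\mu q$ and sum over $\mu$. By (2.1) again,
$$\theta(q)\,g_j=4\operatorname{Re}(qa_{ij})+(bD)_j,\qquad b=\sum_\mu\bar e_\mu q\,b_{\mu i}.$$
Collecting the rows gives $\theta(q)G=W^T+BD$, where $W\in\mathbb R^{4p\times s_m}$ is real. For $y\in\mathscr U$ we have $y=F_mGy$ and $\|Gy\|=\|W^Ty\|$. Therefore
$$\sigma_{\max}^{-2}(F_m)\le\frac{\|W^Ty\|^2}{\|y\|^2}\le\sigma_{\min}^{-2}(F_m)\qquad(0\ne y\in\mathscr U). \tag{4.2}$$

*A real matrix with a kernel distorts $\mathscr U$ by at least $2$.* Since $s_m<4p$, there is a real unit vector $w_0$ with $W^Tw_0=0$. Put $h=Dw_0$. The restriction of $D$ to $\mathbb R^{4p}$ is a real-linear isometry onto $\mathbb H^p$. So the equations $Dw_\mu=h\bar e_\mu$ define real orthonormal vectors $w_0,\dots,w_3$.

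For real numbers $c_\mu$ with sum zero, let $y=\sum_\mu c_\mu w_\mu e_\mu$. Then $Dy=h\sum_\mu c_\mu=0$, and
$$\|y\|^2=\sum_\mu c_\mu^2,\qquad\|W^Ty\|^2=\sum_\alpha c_\alpha^2\|W^Tw_\alpha\|^2.$$
Let $\tau=\sum_\alpha\|W^Tw_\alpha\|^2$. For $c=(-3,1,1,1)$, the quotient in (4.2) is $\tau/12$, so $\tau>0$. For $c=(0,1,-1,0)$, $(0,1,0,-1)$ and $(0,0,1,-1)$, the three quotients have mean $\tau/3$. Hence $\operatorname{cond}(F_m)^2\ge(\tau/3)/(\tau/12)=4$. ∎

The classical constant $C=1$ is also out of reach at the prescribed ranks, even with arbitrary factors.

**Example 1.** Let $N=3$, $m=2$ and $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The matrices $\mathbf iJ\otimes I_2$ and $I_2\otimes\mathbf jJ$ are anticommuting Hermitian involutions. Their sum $\Omega$ satisfies $\Omega^2=2I$ and $\operatorname{tr}\Omega=0$, so it has the eigenvalue $\sqrt2$ twice. Let the two frontal slices of $\mathcal T\in\mathbb H^{2\times2\times2}$ be orthonormal eigenvectors $z_1,z_2$ for this eigenvalue, and take ranks $(1,1,2)$. Testing with the rank-one projectors $(I+\mathbf iJ)/2$ and $(I+\mathbf jJ)/2$ gives
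$$\sum_k\varepsilon_k^2\le\sum_{l=1}^2z_l^H(I-\Omega/2)z_l=2-\sqrt2.$$
A tensor (3.1) with $s_1=s_2=1$ has rank at most one as a $4\times2$ matrix, so its squared error is at least $1$. Thus (3.2) with $s_k=r_k$ requires $C\ge1+1/\sqrt2$.

## 5 A Fully Parallel Quaternion HOSVD and Error Bound Analysis

### 5.1 The proposed decomposition

The proof of Theorem 1 suggests looking for factors that have a real left inverse. The next theorem supplies such factors. Its proof is in Section 5.3.

**Theorem 2 (Factors with a real left inverse).** *Let $\mathscr U\subseteq\mathbb H^n$ be a subspace of dimension $r\ge1$, and let $(\kappa,c)$ be either $(\sqrt6,0)$ or $(2,2880)$. There are an integer $s$ with $r\le s\le r+c$, a real matrix $W\in\mathbb R^{n\times s}$, and $F\in\mathbb H^{n\times s}$ such that*
$$W^TW=W^TF=I,\qquad\mathscr U\subseteq\operatorname{range}F,\qquad1\le\sigma_{\min}(F)\le\sigma_{\max}(F)\le\kappa. \tag{5.1}$$

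**Remark 2.** For $c=0$, (5.1) gives $\|W^Ty\|\ge\|y\|/\sqrt6$ on $\mathscr U$. So all principal angles between $\mathscr U$ and the quaternion span of $W$ are at most $\arccos(1/\sqrt6)<66^\circ$. The line spanned by $(1,\mathbf i,\mathbf j,\mathbf k)^T$ makes an angle of $60^\circ$ with every real line, so no bound below $60^\circ$ is possible. The number $2880$ has not been optimized.

> **Algorithm 1 (Fully parallel QHOSVD).**
>
> *Input:* $\mathcal T$ and ranks $r_1,\dots,r_N$.
>
> 1. On processor $k=1,\dots,N$, compute $U_k$ from $T_{(k)}$.
>    - If $k\in\{1,N\}$, set $F_k=U_k$ and $G_k=U_k^H$.
>    - Otherwise, find $W_k,F_k$ satisfying (5.1) for $\mathscr U=\operatorname{range}U_k$, and set $G_k=W_k^T$.
> 2. Form the core $\mathcal S=G_1\bullet_1\cdots G_N\bullet_N\mathcal T$.
>
> *Output:* $\mathcal S$ and $F_1,\dots,F_N$.

The processors do not communicate in Step 1. By Proposition 1, the products in Step 2 may be taken in any order.

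### 5.2 Error analysis

**Theorem 3 (Error bound).** *Suppose that Algorithm 1 uses (5.1) with some $\kappa\ge2$, and let $\hat{\mathcal T}$ be reconstructed by (3.1). Then*
$$\|\mathcal T-\hat{\mathcal T}\|_F^2\le\Big(\kappa^{2N-4}+\sum_{j=1}^{N-2}\kappa^{2j}\Big)\sum_{k=1}^N\varepsilon_k^2\le3\kappa^{2N-4}\sum_{k=1}^N\varepsilon_k^2.$$
*In particular, (3.2) holds with $s_k=r_k$, $\operatorname{cond}(F_k)\le\sqrt6$ and $C=3\cdot6^{N-2}$. It also holds with $s_k\le r_k+2880$, $\operatorname{cond}(F_k)\le2$ and $C=3\cdot4^{N-2}$.*

For $N=3$ and $\kappa=\sqrt6$, the first constant in the display is $12$. For any $N$, a tensor whose unfoldings $T_{(k)}$ have ranks $r_k$ is recovered exactly from a core of size $r_1\times\cdots\times r_N$.

*Proof.* Put $\Pi_k=F_kG_k$. For $1<k<N$, complete $W_k$ to a real orthogonal matrix $[W_k,W_\perp]$. By (5.1), $F_k=W_k+W_\perp K$ with $1+\|K\|^2\le\kappa^2$. Hence $\|\Pi_k\|\le\kappa$. The matrix
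$$I-\Pi_k=W_\perp(W_\perp^T-KW_k^T)$$
also has norm at most $\kappa$. Since $\Pi_kU_k=U_k$,
$$\|(I-\Pi_k)T_{(k)}\|_F=\|(I-\Pi_k)(I-U_kU_k^H)T_{(k)}\|_F\le\kappa\varepsilon_k. \tag{5.2}$$

Let $P_k$ denote the operation $\Pi_k\bullet_k$. Substitute the core into (3.1). By Proposition 1, each real $G_k$ can be moved next to $F_k$, and $G_1$ can be moved past all right products. We obtain
$$\hat{\mathcal T}=P_m\cdots P_1\,P_{m+1}\cdots P_N\,\mathcal T=P_{k_1}\cdots P_{k_{N-2}}\,P_1P_N\,\mathcal T,$$
where $(k_1,\dots,k_{N-2})=(m,\dots,2,m+1,\dots,N-1)$. As $\Pi_1$ is an orthogonal projector,
$$\|\mathcal T-P_1P_N\mathcal T\|_F^2=\|(I-P_1)\mathcal T\|_F^2+\|P_1(I-P_N)\mathcal T\|_F^2\le\varepsilon_1^2+\varepsilon_N^2. \tag{5.3}$$
Now use the telescoping sum
$$\mathcal T-\hat{\mathcal T}=\sum_{j=1}^{N-2}P_{k_1}\cdots P_{k_{j-1}}(I-P_{k_j})\mathcal T+P_{k_1}\cdots P_{k_{N-2}}(\mathcal T-P_1P_N\mathcal T).$$
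By (5.2) and (5.3), its norm is at most
$$\sum_{j=1}^{N-2}\kappa^j\varepsilon_{k_j}+\kappa^{N-2}(\varepsilon_1^2+\varepsilon_N^2)^{1/2}.$$
The Cauchy–Schwarz inequality gives the first bound. The second follows from $\sum_{j=1}^{N-2}\kappa^{2j}\le\frac43\kappa^{2N-4}$. The two special cases follow from Theorem 2. ∎

**Corollary 1 (The threshold is 2).** *Fix $N\ge3$, $2\le m<N$ and $\kappa\ge1$. The following are equivalent.*

1. *There are constants $c$ and $C$ such that, for all sizes, all tensors and all ranks, some tensor (3.1) with $s_k\le r_k+c$ and $\operatorname{cond}(F_k)\le\kappa$ for every $k$ satisfies (3.2).*
2. *$\kappa\ge2$.*

*Proof.* If $\kappa\ge2$, apply Theorem 3. If $\kappa<2$, apply Theorem 1 with $p>c$ and the ranks of Remark 1. ∎

**Remark 3.** Both arguments also apply to the one-sided format $m=N\ge3$ of L-QHOSVD. In Theorem 1, stack the slices along mode $1$. In Algorithm 1, treat mode $N$ like the middle modes, which replaces $N-2$ by $N-1$ in the proof of Theorem 3.

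### 5.3 Construction of the factors

We now prove Theorem 2. If $r=n$, take $W=F=I$. Otherwise let the columns of $U$ be an orthonormal basis of $\mathscr U$. Among real $n\times r$ matrices with orthonormal columns, choose $W$ to maximize the volume $\Delta(W^TU)$. A maximizer exists by compactness. The maximum is positive because $U$ has an invertible $r\times r$ submatrix.

Complete $W$ to a real orthogonal matrix $[W,W_\perp]$, and write
$$F=U(W^TU)^{-1}=W+W_\perp K,\qquad K\in\mathbb H^{(n-r)\times r}. \tag{5.4}$$
Then $W^TF=I$ and $F^HF=I+K^HK$. It remains to bound the singular values of $K$, for which we need three lemmas.

**Lemma 1.** *The real part $K_0$ is zero, and every real $(n-r)\times r$ matrix $E$ satisfies*
$$Q(E):=\sum_\alpha\operatorname{tr}(E^TK_\alpha E^TK_\alpha)\le\|E\|_F^2. \tag{5.5}$$

*Proof.* For real $t$, the matrix $W_t=(W+tW_\perp E)(I+t^2E^TE)^{-1/2}$ is real and has orthonormal columns. Moreover,
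$$W_t^TU=(I+t^2E^TE)^{-1/2}(I+tE^TK)\,W^TU.$$
By maximality and (2.2),
$$t\operatorname{tr}(E^TK_0)-\frac{t^2}2\Big(\operatorname{Re}\operatorname{tr}(E^TKE^TK)+\|E\|_F^2\Big)+O(t^3)\le0.$$
The linear term must vanish for every $E$, so $K_0=0$. Then $\operatorname{Re}\operatorname{tr}(E^TKE^TK)=-Q(E)$, and the quadratic term gives (5.5). ∎

**Lemma 2.** *Let $\xi\in\mathbb H^r$ and $\zeta\in\mathbb H^{n-r}$ be unit vectors, and put $\rho=\operatorname{Re}(\zeta^HK\xi)$. Then $\rho^2\le5$. If, in addition,*
$$\xi^He_\alpha\xi=0\quad\text{and}\quad\zeta^HK_\alpha\xi=0\qquad(\alpha=1,2,3), \tag{5.6}$$
*then $\rho^2\le3$.*

*Proof.* Let $B_{\mu\nu}$ be the real orthogonal $4\times4$ matrix of the map $h\mapsto e_\mu he_\nu$. By (2.1), the map $h\mapsto ahb$ has trace $4\operatorname{Re}a\operatorname{Re}b$. Hence the sixteen matrices $B_{\mu\nu}$ form an orthogonal basis of $\mathbb R^{4\times4}$, each of squared Frobenius norm $4$. Any two of them commute or anticommute. For $a,b\in\{0,1,2,3\}$,
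$$(B_{ab}^TB_{\mu\nu})^2=\eta_{a\mu}\eta_{b\nu}I,$$
where $\eta_{a\mu}=1$ if $a=\mu$ and $\eta_{a\mu}=-1$ otherwise.

Let $X\in\mathbb R^{r\times4}$ and $Y\in\mathbb R^{(n-r)\times4}$ have the components of $\xi$ and $\zeta$ as their columns. We test (5.5) with the matrices
$$E_{ab}=YB_{ab}X^T,\qquad E_{ab}(i,l)=\langle\zeta_i,e_a\xi_le_b\rangle.$$

*The left side of (5.5).* Expand $M_\alpha=Y^TK_\alpha X$ as $\sum_{\mu,\nu}c^\alpha_{\mu\nu}B_{\mu\nu}$. Then
$$4c^\alpha_{\mu\nu}=\operatorname{tr}(E_{\mu\nu}^TK_\alpha)=\operatorname{Re}(\zeta^He_\mu K_\alpha\xi e_\nu). \tag{5.7}$$
Since $B_{ab}^TB_{\mu\nu}B_{ab}^T=\pm B_{\mu\nu}^T$, the cross terms vanish in the expansion of $\operatorname{tr}\big((B_{ab}^TM_\alpha)^2\big)$. Thus
$$Q(E_{ab})=\sum_\alpha\operatorname{tr}\big((B_{ab}^TM_\alpha)^2\big)=4\sum_{\alpha,\mu,\nu}\eta_{a\mu}\eta_{b\nu}(c^\alpha_{\mu\nu})^2.$$
Define
$$\gamma_\mu=\sum_\alpha\Big(3(c^\alpha_{\mu0})^2+\sum_{\nu\ne0}(c^\alpha_{\mu\nu})^2\Big),\qquad\gamma=\gamma_1+\gamma_2+\gamma_3.$$
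The sum $\sum_{b=1}^3\eta_{b\nu}$ is $-3$ for $\nu=0$ and $-1$ otherwise. Therefore
$$\sum_{b=1}^3Q(E_{ab})=4\Big(\sum_{\mu\ne a}\gamma_\mu-\gamma_a\Big).$$

*The right side of (5.5).* The four quaternions $e_a\xi_le_b$, with either $a$ or $b$ fixed, are orthogonal and have length $|\xi_l|$. With $d_a=\|E_{a0}\|_F^2$, this gives
$$\sum_{b=1}^3\|E_{ab}\|_F^2=1-d_a,\qquad\sum_{a=0}^3d_a=1.$$

*Combining the tests.* Sum (5.5) over $b=1,2,3$. The case $a=0$, and the sum of the cases $a=1,2,3$, give respectively
$$4(\gamma-\gamma_0)\le1-d_0,\qquad4(\gamma+3\gamma_0)\le2+d_0. \tag{5.8}$$
By (5.7) and $K_0=0$, we have $\rho=4\sum_\alpha c^\alpha_{\alpha0}$. Hence $\rho^2\le48\sum_\alpha(c^\alpha_{\alpha0})^2\le16\gamma$. Adding three times the first inequality in (5.8) to the second gives $16\gamma\le5-2d_0\le5$.

Now assume (5.6). By (5.7), all $c^\alpha_{0\nu}$ vanish, so $\gamma_0=0$. Also, $\operatorname{tr}(XB_{\mu\nu}X^T)=\operatorname{Re}(\xi^He_\mu\xi e_\nu)$ equals $1$ for $\mu=\nu=0$ and $0$ otherwise. Thus $X^TX=I/4$ and $d_0=\|YX^T\|_F^2=1/4$. The first inequality in (5.8) becomes $16\gamma\le3$. ∎

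The third lemma is proved in Appendix A.

**Lemma 3.** *For any fifteen matrices $M_1,\dots,M_{15}\in\mathbb H^{721\times721}$, there is a unit vector $g$ such that every $g^HM_lg$ is real.*

*Proof of Theorem 2.* Lemma 2 gives $\|K\|^2\le5$. So (5.4) satisfies (5.1) with $(\kappa,c)=(\sqrt6,0)$.

For the second case, we claim that at most $720$ singular values of $K$ exceed $\sqrt3$. Suppose otherwise, and let $\Xi$ and $\Theta$ contain $721$ leading right and corresponding left singular vectors. Apply Lemma 3 to the three matrices $\Xi^He_\alpha\Xi$ and the twelve matrices $\Theta^He_\mu K_\alpha\Xi$. The unit vectors $\xi=\Xi g$ and $\zeta=\Theta g$ satisfy
$$\operatorname{Re}(\zeta^HK\xi)>\sqrt3,\qquad\xi^He_\alpha\xi=0,\qquad\zeta^HqK_\alpha\xi\in\mathbb R\quad\text{for all }q\in\mathbb H. \tag{5.9}$$
For the middle relation, note that $\xi^He_\alpha\xi$ is always purely imaginary.

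Choose unit quaternions $u,v$ maximizing $\operatorname{Re}\big((v\zeta)^HK(u\xi)\big)$, and replace $\xi,\zeta$ by $u\xi,v\zeta$. This preserves (5.9), because $\bar ue_\alpha u$ is purely imaginary and $K_\alpha$ is real. At the maximum, the derivatives along $\exp(te_\alpha)\xi$ and $\exp(te_\alpha)\zeta$ vanish, so
$$\operatorname{Re}(\zeta^HKe_\alpha\xi)=\operatorname{Re}(\zeta^He_\alpha K\xi)=0.$$
Since $K_0=0$, we have $e_\alpha K+Ke_\alpha=-2K_\alpha$. Hence the real number $\zeta^HK_\alpha\xi$ is zero. Now (5.6) holds, and Lemma 2 contradicts (5.9). This proves the claim.

The components of the left singular vectors with singular value above $\sqrt3$ span a real subspace of dimension at most $2880$. Let $[V_1,V_2]$ be a real orthogonal matrix in which $V_1$ spans that subspace. Then $\|V_2^TK\|\le\sqrt3$. Put
$$W'=[\,W,\ W_\perp V_1\,],\qquad F'=[\,W+W_\perp V_2V_2^TK,\ \ W_\perp V_1\,].$$
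We have $W'^TW'=W'^TF'=I$, and
$$F=F'\begin{bmatrix}I\\V_1^TK\end{bmatrix},\qquad F'^HF'=\operatorname{diag}\big(I+K^HV_2V_2^TK,\ I\big).$$
So $W'$ and $F'$ satisfy (5.1) with $\kappa=2$. ∎

The proof needs only a local maximizer with positive volume, but we do not bound the cost of finding one. For a larger $\kappa$ there is an explicit finite procedure.

**Proposition 2.** *Matrices satisfying (5.1) with $s=r$ and $\kappa=\sqrt{65}$ can be computed by $r$ greedy steps followed by at most $r$ exchanges. Each step takes a bounded number of matrix products and SVDs.*

*Proof.* Given $w_1,\dots,w_{j-1}$ with $j\le r$, choose a unit vector $u\in\mathscr U$ with $w_i^Tu=0$ for $i<j$. Its components are orthogonal to these $w_i$, and one of them has norm at least $1/2$. Normalize that component to obtain $w_j$. Then $|w_j^Tu|\ge1/2$, so the row $w_j^TU$ is at distance at least $1/2$ from the left span of the earlier rows. The volume is the product of these distances, and hence $\Delta(W^TU)\ge2^{-r}$.

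Form $K$ by (5.4). If some component has $\|K_\mu\|>2$, take real unit vectors $x,y$ with $x^TK_\mu y>2$. Replace $W$ by $W+(W_\perp x-Wy)y^T$, which still has orthonormal columns. The volume is multiplied by
$$\Delta(I-yy^T+yx^TK)=|x^TKy|>2,$$
because this matrix is triangular in a real orthonormal basis starting with $y$. The volume never exceeds $1$, so at most $r$ exchanges occur. At termination $\|K\|\le\sum_\mu\|K_\mu\|\le8$. ∎

### 5.4 Dependence on the order

The constant in Theorem 3 is exponential in $N$. If the reconstruction may leave the format (3.1), it becomes polynomial. The data kept are still the $N$ independently computed matrices $U_k$ and a core with $r_1\cdots r_N$ entries. The reconstruction is more expensive, since it rebuilds two large bases.

**Theorem 4.** *Let $m=\lceil N/2\rceil$, and reshape $\mathcal T$ into a matrix $T$ of size $I_1\cdots I_m\times I_{m+1}\cdots I_N$. From $U_1,\dots,U_N$ alone one can construct matrices $U_L$ and $U_R$, with $r_1\cdots r_m$ and $r_{m+1}\cdots r_N$ orthonormal columns respectively, such that*
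$$\|T-U_L(U_L^HTU_R)U_R^H\|_F^2\le N^{\log_212}\sum_{k=1}^N\varepsilon_k^2.$$

*Proof.* Regard a set $A$ of modes on one side as a single mode. For a matrix $U_A$ with $r_A$ orthonormal columns, put $\varepsilon_A=\|(I-U_AU_A^H)\bullet_A\mathcal T\|_F$.

Let $A$ and $B$ be disjoint sets on the same side. Apply Theorem 2 with $c=0$ to the range of $U_A$, obtaining $F$ and $W$. Let $U_{A\cup B}$ be an orthonormal basis for the range of $(F\otimes I)(I\otimes U_B)$, which has dimension $r_Ar_B$. Since $W$ is real,
$$(FW^T\otimes I)(I\otimes U_BU_B^H)=(F\otimes I)(I\otimes U_B)(W^T\otimes U_B^H)$$
maps into this range. Orthogonal projection onto the range does at least as well as this map. The telescoping argument of Theorem 3 therefore gives
$$\varepsilon_{A\cup B}^2\le6(\varepsilon_A+\varepsilon_B)^2\le12(\varepsilon_A^2+\varepsilon_B^2).$$

Merge the modes on each side along a balanced binary tree, and call the resulting bases $U_L$ and $U_R$. Each tree has depth at most $\lceil\log_2\lceil N/2\rceil\rceil\le\log_2N$. The two sides combine as in (5.3), and $12^{\log_2N}=N^{\log_212}$. ∎

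## 6 Conclusions

With orthonormal factors, the error of a two-sided quaternion decomposition of order at least three cannot be bounded by the tail energy of the original unfoldings. The same holds for all factors of condition number below $2$. Condition number $\sqrt6$ restores such a bound at the prescribed ranks, with a constant depending only on the order, and allows all factors to be computed independently. Condition number $2$ does so with a bounded number of extra columns.

Two questions remain open. Without extra columns, the least sufficient condition number is only shown to lie in $[2,\sqrt6]$. It would equal $2$ if every quaternion subspace were within $60^\circ$ of a real subspace of the same dimension. It is also unknown whether the polynomial dependence on $N$ in Theorem 4 can be achieved within the format (3.1).

## Appendix A Proof of Lemma 3

We use Bárány's colorful Carathéodory theorem [1]: if each of $d+1$ finite subsets of $\mathbb R^d$ contains the origin in its convex hull, then one point can be chosen from each subset so that the origin lies in the convex hull of the chosen points.

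Put $A_l=(M_l-M_l^H)/2$. Then $g^HA_lg$ is the imaginary part of $g^HM_lg$. We seek a unit vector at which
$$\varphi(g)=(g^HA_1g,\dots,g^HA_{15}g)\in\mathbb R^{45}$$
vanishes.

Choose unit vectors $g_1,\dots,g_{46}$ successively so that
$$g_i^Hg_j=0,\qquad g_i^HA_lg_j=0\qquad(i<j,\ 1\le l\le15).$$
Each step imposes at most $16\cdot45=720$ right-linear equations in $\mathbb H^{721}$, so this is possible. Since $A_l$ is skew-Hermitian, the equations also hold for $i>j$.

By (2.1), $\sum_\mu\varphi(g_je_\mu)=0$ for every $j$. Apply Bárány's theorem to the $46$ sets $\{\varphi(g_je_\mu):0\le\mu\le3\}$. It gives indices $\mu_j$ and weights $t_j\ge0$ with $\sum_jt_j=1$ and $\sum_jt_j\varphi(g_je_{\mu_j})=0$. The vector
$$g=\sum_{j=1}^{46}\sqrt{t_j}\,g_je_{\mu_j}$$
has norm one. All cross terms in $\varphi(g)$ vanish, so $\varphi(g)=0$. ∎
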